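# A $K^{2/3}$ Law for the Eigenvectors Recovered by Compressive-Projection PCA from Power-Law Spectra

Claude

*Autonomous unpublished manuscript*

***Abstract*—Compressive-projection principal component analysis (CPPCA) estimates the $k$th eigenvector of an $N\times N$ covariance matrix from its $k$th Ritz vectors in random $K$-dimensional subspaces. We ask which eigenvector the decoder returns when the projected covariances are exact and the number of uniformly random subspaces grows without bound. An answer is given for eigenvalues $n^{-\alpha}$, $\alpha>1$, with $N$ large and $K/N$ bounded away from 0 and 1. It covers all $k=O(K^{2/3})$ outside a band $N^{1/2-\epsilon_0}<k<N^{1/2+\epsilon_0}$, where $\epsilon_0>0$ is arbitrary. Apart from near ties, the index returned is the integer nearest to $k+\gamma k^3/K^2$, with $\gamma$ explicit. Thus, CPPCA is exact far beyond the index $\sqrt K$ at which Ritz vectors cease to resemble projected eigenvectors, and it skips eigenvectors at explicit multiples of $K^{2/3}$. The proof locates, to within $o(1)$ indices, the peak of an overlap profile whose width reaches order $K^{1/3}$.**

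***Index Terms*—Eigenvector overlaps, principal component analysis (PCA), random projections, Rayleigh–Ritz theory.**

## I. Introduction

CPPCA, introduced by Fowler [1], allows a decoder to compute principal components from random projections of the data. The decoder forms the $k$th Ritz vector in each of $J$ subspaces, treats it as the normalized projection of the $k$th eigenvector, and finds the direction that best agrees with all $J$ of them. The justification in [1] is that the two vectors are close when the eigenvalues are widely separated. As that paper observes, classical Rayleigh–Ritz theory does not say to which eigenvector a given Ritz vector belongs.

Along a scree plot, the separation eventually fails. For a power-law spectrum, the $k$th Ritz vector is spread over about $k^2/K$ neighboring eigenvectors once $k\gg\sqrt K$. Nevertheless, symmetry forces the decoder's output to converge, as $J\to\infty$ and barring ties, to one exact eigenvector. In this paper, we ask which one.

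Our contributions are the following. First, we answer the question for summable power-law spectra and $k=O(K^{2/3})$, excluding a band of indices around $\sqrt K$. Outside that band, the decoder returns the correct eigenvector up to a threshold $k_*\asymp K^{2/3}$, whose constant we determine. It returns eigenvector $k+1$ between $k_*$ and $3^{1/3}k_*$, eigenvector $k+2$ between $3^{1/3}k_*$ and $5^{1/3}k_*$, and so on. Second, we develop a method for comparing mean eigenvector overlaps at adjacent indices. Near the threshold, the competing overlaps differ by a relative amount of only $K^{-2/3}$, so a limiting overlap profile cannot distinguish them.

Section II reduces the question to one about overlaps. Section III states the main results, and Section IV applies them to CPPCA. Section V discusses related work, and Section VI concludes. Proofs of the theorems are in the appendices.

## II. Background

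### A. Ritz Vectors

Let $\boldsymbol\Sigma$ have eigenvalues $\lambda_1>\dots>\lambda_N>0$ and unit eigenvectors $\mathbf w_n$. Let $\mathcal P$ be a uniformly random $K$-dimensional subspace of $\mathbb R^N$, with orthonormal basis matrix $\mathbf P$ and projector $\boldsymbol\Pi=\mathbf P\mathbf P^T$. Put $\kappa=K/N$.

The Ritz values $\theta_1>\dots>\theta_K$ are the eigenvalues of $\mathbf P^T\boldsymbol\Sigma\mathbf P$, which are almost surely distinct. The Ritz vectors $\mathbf u_l$ are the images of its unit eigenvectors under $\mathbf P$. The normalized projections are $\mathbf v_n=\boldsymbol\Pi\mathbf w_n/\|\boldsymbol\Pi\mathbf w_n\|$. For a given $k$, the *overlap profile* is

$$m_n=E\,\langle\mathbf u_k,\mathbf w_n\rangle^2,\qquad 1\le n\le N.$$

### B. The CPPCA Decoder

Let $\mathcal P^{(1)},\dots,\mathcal P^{(J)}$ be independent copies of $\mathcal P$. As in the eigenvector-recovery simulations of [1], the decoder is given each projected covariance exactly. The iteration in [1, eq. (17)] averages the projections onto the spaces $\mathcal P^{(j)\perp}\oplus\operatorname{span}\{\mathbf u_k^{(j)}\}$. After normalization, it is the power method for

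$$\mathbf C_J=\frac1J\sum_{j=1}^J\Big(\mathbf I-\boldsymbol\Pi^{(j)}+\mathbf u_k^{(j)}\mathbf u_k^{(j)T}\Big).$$

We therefore define the $k$th output $\widehat{\mathbf w}_k$ to be a leading unit eigenvector of $\mathbf C_J$.

*Proposition 1:* If $m_n$ has a unique maximizer $n^*$, then $\widehat{\mathbf w}_k\to\mathbf w_{n^*}$ up to sign, almost surely, as $J\to\infty$.

*Proof:* Each reflection $\mathbf I-2\mathbf w_n\mathbf w_n^T$ preserves $\boldsymbol\Sigma$ and the law of $\mathcal P$, so it commutes with $E\,\mathbf u_k\mathbf u_k^T$. Hence

$$E\,\mathbf C_J=(1-\kappa)\mathbf I+\sum_nm_n\mathbf w_n\mathbf w_n^T,\tag{1}$$

and the law of large numbers applies. ■

## III. Main Results

Fix $\alpha>1$ and positive constants $\kappa_0,\epsilon_0,C_0$. From now on, assume

$$\lambda_n\propto n^{-\alpha},\qquad \kappa_0\le\kappa\le1-\kappa_0.\tag{2}$$

Asymptotic statements refer to $N\to\infty$ and are uniform in $\kappa$ and $k$.

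### A. Leading Eigenvectors

The first result gives the range in which the reasoning of [1] applies.

*Theorem 1:* Assume (2) and $k\le N^{1/2-\epsilon_0}$. Then $E\langle\mathbf u_k,\mathbf v_k\rangle^2\to1$, $m_k=\kappa+o(1)$, and $\max_{n\ne k}m_n\to0$.

*Proof:* See Appendix II. ■

### B. Later Eigenvectors

Now suppose that

$$N^{1/2+\epsilon_0}\le k\le C_0N^{2/3},\tag{3}$$

and define

$$\beta=\frac{\pi(1-\kappa)k^2}{\alpha^2K},\qquad
\gamma=\frac{\pi^2(1-\kappa)\big[(5-\kappa)\alpha-3(1-\kappa)\big]}{6\alpha^4}>0.\tag{4}$$

*Theorem 2:* Assume (2) and (3). Uniformly in $n$,

$$m_n=\frac{\kappa}{\pi}\,\frac{\beta}{(n-k)^2+\beta^2}+O(\beta^{-6/5}).$$

In particular, $\max_nE\langle\mathbf u_k,\mathbf v_n\rangle^2=O(1/\beta)\to0$.

*Proof:* See Appendix IV. ■

In this range, the Ritz vector is asymptotically orthogonal to the normalized projection for which CPPCA substitutes it. Theorem 2 places the maximizer only within $o(\beta)$ of $k$. Our main result identifies it.

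*Theorem 3:* Assume (2) and (3). Every maximizer $n^*$ of $m_n$ satisfies

$$\Big|\,n^*-k-\frac{\gamma k^3}{K^2}\Big|\le\frac12+o(1).$$

If $\gamma k^3/K^2$ stays a fixed distance from $\mathbb Z+\frac12$, then for large $N$ the maximizer is unique, and $m_{n^*}-m_n\ge c/N$ for all $n\ne n^*$, with $c>0$ a constant.

*Proof:* See Appendix V. ■

The proof has three ingredients. An orthogonality identity shows that the profile is locally a polynomial to very high accuracy. An exact differential equation for the distribution of $\theta_k$ then ties the peak of the profile to $E\theta_k$. Finally, $E\theta_k$ is computed to a vanishing fraction of one eigenvalue spacing.

## IV. Consequences for CPPCA

Define the threshold

$$k_*=\Big(\frac{K^2}{2\gamma}\Big)^{1/3}.$$

*Corollary 1:* Assume (2), and fix $\epsilon_1>0$ and an integer $p\ge1$. For all large $N$, the following limits hold almost surely, up to sign, as $J\to\infty$.

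1. If $k\le N^{1/2-\epsilon_0}$ or $N^{1/2+\epsilon_0}\le k\le(1-\epsilon_1)k_*$, then $\widehat{\mathbf w}_k\to\mathbf w_k$.
2. If $(2p-1)^{1/3}+\epsilon_1\le k/k_*\le(2p+1)^{1/3}-\epsilon_1$, then $\widehat{\mathbf w}_k\to\mathbf w_{k+p}$.

In both cases, for each finite $J$, the sine of the angle between $\widehat{\mathbf w}_k$ and its limit is $O\big(N\sqrt{\log N/J}\big)$ with probability at least $1-1/N$.

*Proof:* Since $\gamma k^3/K^2=\frac12(k/k_*)^3$, the limits follow from Proposition 1 and Theorems 1 and 3. These theorems also give (1) a leading eigenvalue gap of at least $c/N$. The matrix Hoeffding inequality [2] gives $\|\mathbf C_J-E\mathbf C_J\|=O(\sqrt{\log N/J})$ with the stated probability. By the Davis–Kahan theorem [3], the sine is at most a constant times this norm divided by the gap. ■

For example, $\alpha=2$ and $\kappa=0.3$ give $k_*\approx0.98K^{2/3}$. Just beyond $k_*$, additional subspaces drive the decoder toward a true eigenvector that is orthogonal to the one requested. The corollary is asymptotic and makes no claim about the value $J=20$ used in [1].

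## V. Connections to Other Work

The symmetry argument in Proposition 1 is used for distributed PCA by Fan *et al.* [4], who also note that averaging may reorder eigenvectors. Decoders that average back-projected covariances recover the entire eigenbasis [5], [6]. The threshold $k_*$ is therefore a property of the CPPCA decoder and not of its measurements.

For sample covariance matrices with polynomially decaying eigenvalues, the relative perturbation theory of Jirak and Wahl [7] controls individual eigenvectors up to the square root of the sample size, apart from logarithms. They show that this range is essentially optimal. Theorem 1 and Lemma 1 below are analogues for Ritz vectors, and the relative weighting in Lemma 1 is in the same spirit.

Beyond the perturbative range, Cauchy-shaped overlap profiles are known for sample covariance matrices [8] and deformed Gaussian matrices [9]. Benigni [10] proved such a law for individual eigenvectors of deformed Wigner matrices at mesoscopic widths. The shape in Theorem 2 is thus expected. Closest to our question, Attal and Allez [11] computed limiting overlaps between a Gaussian matrix and its minors, and located the maximum of the density-weighted profile on the scale of the whole spectrum. A limiting profile determines its peak only to a vanishing fraction of its width. To our knowledge, Theorem 3 is the first result that determines the exact maximizing index of an overlap profile of diverging width.

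Three techniques are adapted from earlier work. The differential equation (18) is of the type studied by Muirhead [12] and Kaneko [13]. Lemma 4 uses the integration-by-parts method of Pastur and Vasilchuk [14]. The idea of obtaining the mean of one eigenvalue from mean gaps and a mesoscopic linear statistic appears in the work of Landon and Sosoe [15]. We prove the versions that we need.

## VI. Conclusion

For summable power-law spectra and the indices considered here, CPPCA with many subspaces returns the eigenvector whose index is nearest to $k+\gamma k^3/K^2$. Its range of exactness extends to a scale $K^{2/3}$ that is invisible to an analysis of one subspace at a time. We have not treated $k\gg K^{2/3}$ or the band $k=N^{1/2+o(1)}$. We expect the output to be correct in that band, but our argument needs $\beta$ to be polynomially small or polynomially large.

## Appendix I: Preliminaries

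Take the $\mathbf w_n$ as coordinate vectors, so that $\boldsymbol\Sigma=\boldsymbol\Lambda$ is diagonal. Scale it so that

$$\lambda_n=(k/\alpha)(k/n)^\alpha .$$

Then $\lambda_{k+j}=\lambda_k-j+O(j^2/k)$ for $|j|\le k/2$, and $\beta=\pi(1-\kappa)\lambda_k^2/K$. Put $W=k^2/N$ and $\delta=k/N=W/k$. Under (3),

$$\beta\asymp W\ge N^{2\epsilon_0},\qquad W^2\lesssim k,\qquad\delta\lesssim1/W.$$

Except in Lemma 1 and Appendix II, we assume (3). Fix a sufficiently small $\epsilon>0$, and set

$$\eta_p=W^{1-p\epsilon}\ \ (p=1,2,3),\qquad\sigma=W^{1/3+\epsilon},\qquad\rho=W^{-\epsilon/2}.$$

Let $L=\lfloor ck\rfloor$, where $c>0$ is small in terms of $\alpha$ and $\kappa_0$.

A quantity is *negligible* if it is $O(N^{-D})$, where $D$ can be made as large as needed by increasing fixed auxiliary integers, denoted by $r$. We write $A\prec B$ or $A=O_\prec(B)$ if, for every $e>0$, $|A|\le N^eB$ for large $N$ outside an event of negligible probability. We write $A=O_*(B)$ if $A\prec W^{C\epsilon}B$ for an absolute constant $C$. Our random bounds also hold everywhere at the cost of a power of $N$, so they pass to expectations.

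We use the following standard consequences of the logarithmic Sobolev inequality on $SO(N)$ [16], [17]. A 1-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-cNt^2}$. Moreover, for Lipschitz $F$ and $p\ge2$,

$$\|F-EF\|_{L^p}\le C_pN^{-1/2}\|\nabla F\|_{L^p}.\tag{5}$$

Apply the tail bound to bilinear forms on nets of unit spheres. Outside an event of negligible probability, all index intervals $I,I'$ then satisfy

$$\|(\boldsymbol\Pi-\kappa\mathbf I)_{I\times I'}\|\le C\sqrt{(|I|+|I'|+\log^2N)/N}.\tag{6}$$

Let $\varphi$ be smooth and supported in $[1,2]$, with integral 1 and vanishing moments of orders $1,\dots,r$. A *bumped spectrum* is one of the form

$$s\mapsto\lambda_s+t\,\varphi\big((s-n)/\eta_1\big),\qquad|t|\le1,\quad|n-k|\le L.\tag{7}$$

It is decreasing for large $N$, and $t=0$ gives the original spectrum.

The matrix $\mathbf H=\boldsymbol\Lambda^{1/2}\boldsymbol\Pi\boldsymbol\Lambda^{1/2}$ has nonzero eigenvalues $\theta_l$, with unit eigenvectors $\mathbf y_l=\theta_l^{-1/2}\boldsymbol\Lambda^{1/2}\mathbf u_l$. By interlacing, $\lambda_N\le\theta_l\le\lambda_l$.

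*Lemma 1:* On the event (6), the following hold.

(a) For $l\le N^{0.9}$ and $\delta_l=\max(l,\sqrt N)/N$,

$$\theta_l-\kappa\lambda_l\prec\delta_l\lambda_l,\qquad\sum_ny_l(n)^2|\lambda_n-\lambda_l|\prec\delta_l\lambda_l.$$

This also holds for bumped spectra and, when $l\ge2$, uniformly for the spectra $(n-t)^{-\alpha}$, $0\le t<1$.

(b) $\boldsymbol\Lambda\preceq C(\mathbf H+\lambda_N\mathbf I)$. Consequently, $\|\boldsymbol\Lambda\mathbf u_l\|\le C\theta_l$ for all $l$.

(c) Under (3), $u_k(n)^2\prec\delta^2$ for $|n-k|>L$.

*Proof:* (a) Put $\delta'=\delta_l\log^8N$, $\Gamma_n=|\lambda_n-\lambda_l|+\delta'\lambda_l$, and $\boldsymbol\Gamma=\operatorname{diag}(\Gamma_n)$. For each spectrum in question, $\Gamma_n/\lambda_n\ge\delta'$, and $\{n:\Gamma_n/\lambda_n\le t\}$ is an interval with $O(1+lt)$ elements. Partition the indices into $O(\log N)$ intervals on which $\Gamma_n/\lambda_n$ varies by at most a factor of 2. Summing (6) over pairs of intervals gives

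$$\|\boldsymbol\Gamma^{-1/2}(\mathbf H-\kappa\boldsymbol\Lambda)\boldsymbol\Gamma^{-1/2}\|\le C\log^3N\Big(\frac1{N\delta'^2}+\frac l{N\delta'}\Big)^{1/2}\le\frac\kappa2.$$

Both sequences $\kappa\lambda_n\pm\kappa\Gamma_n/2$ are decreasing. The minimax principle therefore gives $|\theta_l-\kappa\lambda_l|\le\kappa\delta'\lambda_l/2$.

The eigenvector equation gives $\|\boldsymbol\Gamma^{-1/2}(\theta_l-\kappa\boldsymbol\Lambda)\mathbf y_l\|\le\frac\kappa2\|\boldsymbol\Gamma^{1/2}\mathbf y_l\|$. Since $|\theta_l-\kappa\lambda_n|\ge\kappa\Gamma_n-2\kappa\delta'\lambda_l$, it follows that $\mathbf y_l^T\boldsymbol\Gamma\mathbf y_l\le16\delta'\lambda_l$.

(b) Write $\mathbf x=\mathbf x_1+\mathbf x_2$, where $\mathbf x_1$ comprises the first $cN$ coordinates. For small $c$, (6) gives $\|\mathbf x_1\|\le C\|\boldsymbol\Pi\mathbf x_1\|$. Hence $\|\mathbf x\|^2\le C(\|\boldsymbol\Pi\mathbf x\|^2+\|\mathbf x_2\|^2)$. Substitute $\mathbf x=\boldsymbol\Lambda^{1/2}\mathbf y$ and use $\lambda_{\lceil cN\rceil}\asymp\lambda_N$.

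(c) We have $(\theta_k-\kappa\lambda_n)u_k(n)=\theta_k^{1/2}\big((\boldsymbol\Pi-\kappa\mathbf I)\boldsymbol\Lambda^{1/2}\mathbf y_k\big)_n$. The entries of $\boldsymbol\Pi-\kappa\mathbf I$ are $\prec N^{-1/2}$, and $\sum_s\lambda_s/\Gamma_s\prec k$ when $l=k$. By Cauchy–Schwarz and (a), the right side is $\prec\delta\lambda_k$, whereas $|\theta_k-\kappa\lambda_n|\gtrsim\lambda_k$. ■

In particular, within distance $ck$ of $\kappa\lambda_k$,

$$\text{an interval of length }d\ge W\text{ contains }O_\prec(d)\text{ Ritz values.}\tag{8}$$

Next, let $G(\omega)=\sum_n(\omega-\lambda_n)^{-1}$ and $\zeta(\omega)=k(\lambda_k/\omega)^{1/\alpha}$, so that $\zeta(\lambda_n)=n$.

*Lemma 2:* On the disc $|\omega-\lambda_k|\le\lambda_k/4$,

$$G(\omega)=N/\omega+h(\omega)+\pi\zeta'(\omega)\cot\pi\zeta(\omega),$$

where $h=O(\log N)$ is holomorphic and real on the real axis. Put $G_+=N/\omega+h+i\pi\zeta'$, and let $h_1$ be an antiderivative of $h$ that is real on the real axis. For $\operatorname{Im}\omega\gtrsim\eta_2$, up to negligible errors,

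$$G=G_+,\qquad\sum_n\arg(\omega-\lambda_n)=\operatorname{Im}\big[N\log\omega+h_1+i\pi(\zeta-\tfrac12)\big].$$

For $|n-k|\le3L$, we have $\sum_{s\ne n}(\lambda_n-\lambda_s)^{-1}=\operatorname{Re}G_+(\lambda_n)+O(1/k)$.

*Proof:* The cotangent term has residue 1 at each $\lambda_n$, so $h$ is holomorphic. Take a surrounding circle, of radius about $\lambda_k/2$, that crosses the real axis midway between poles. On it, the cotangent term is $O(1)$, and $G-N/\omega=\omega^{-1}\sum_n\lambda_n/(\omega-\lambda_n)=O(\log N)$. The maximum principle now bounds $h$.

In the upper half-plane, $\operatorname{Im}\zeta\asymp-\operatorname{Im}\omega$, so $\cot\pi\zeta$ approaches $i$ exponentially fast. This gives $G=G_+$. The difference $\sum_n\arg(\omega-\lambda_n)-\operatorname{Im}(N\log\omega+h_1)$ is a branch of $\arg\sin\pi\zeta$ equal to $\pi\lfloor\zeta\rfloor$ on the real axis. It therefore equals $\pi(\operatorname{Re}\zeta-\frac12)$ on the curves $\operatorname{Re}\zeta\in\mathbb Z+\frac12$, and does so elsewhere up to an exponentially small error. Finally, the constant term of $\pi\zeta'\cot\pi\zeta$ at a pole is $\zeta''/(2\zeta')=O(1/k)$. ■

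For $\omega$ and $z$ in discs of radius $\asymp k$ about $\lambda_k$ and $\kappa\lambda_k$, define

$$Z(\omega)=\omega-\frac{N-K}{G_+(\omega)},$$

$$\Psi(\omega,z)=N\log\omega+h_1(\omega)+i\pi\big(\zeta(\omega)-\tfrac12\big)-(N-K)\log(\omega-z).$$

Lemma 2 gives $Z(\omega)=\kappa\omega+O_\prec(W)$, so $Z'=\kappa+O_\prec(\delta)$. Thus $Z$ has a holomorphic inverse, and $\partial_\omega\Psi=0$ at $\omega=Z^{-1}(z)$. Put $\Phi(z)=\Psi(Z^{-1}(z),z)$.

Finally, choose real numbers $c_l,c_l'$, $1\le l\le r$, such that

$$\sum_lc_ll^p=1_{p=0},\qquad\sum_lc'_ll^p=1_{p=1},\qquad0\le p<r.\tag{9}$$

For a real vector $f$, define

$$Q_f(z)=\sum_{|j|\le L}\frac{f_{k+j}}{j-z}.$$

*Lemma 3:* Let $f$ be bounded by a power of $N$, and let $|t|\le L/2$. Suppose that, for $|j-t|\le\eta_2$, $f_{k+j}$ differs negligibly from a polynomial $F(j)$ of bounded degree. Then, up to negligible errors,

$$\sum_lc_l\operatorname{Im}Q_f(t+il\eta_3)=\pi F(t),\qquad\sum_lc'_l\operatorname{Re}Q_f(t+il\eta_3)=-\pi\eta_3F'(t).$$

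*Proof:* By (9), the kernels $\sum_lc_ll/(y^2+l^2)$ and $\sum_lc'_ly/(y^2+l^2)$ are $O(|y|^{-r-1})$ at infinity. Their Fourier transforms are $\pi+O(|s|^r)$ and $i\pi s+O(|s|^r)$. Hence the identities are exact when the sums over $j$ are replaced by integrals of $F$. The kernels are holomorphic in a strip, so Poisson summation makes the discretization error negligible. The region $|j-t|>\eta_2$ contributes negligibly for large $r$, since $\eta_2/\eta_3=W^\epsilon$. ■

## Appendix II: Proof of Theorem 1

For $n\ne k$, we have $\lambda_n+\lambda_k\le Ck|\lambda_n-\lambda_k|$. Lemma 1(a) thus gives

$$\sum_{n\ne k}(\lambda_n+\lambda_k)y_k(n)^2\prec\lambda_kN^{-\epsilon_0}.$$

Therefore, on the event (6),

$$\mathbf u_k=\theta_k^{-1/2}\boldsymbol\Pi\boldsymbol\Lambda^{1/2}\mathbf y_k=\pm\kappa^{-1/2}\boldsymbol\Pi\mathbf w_k+o(1)$$

in Euclidean norm. Every entry of $\boldsymbol\Pi-\kappa\mathbf I$ is $o(1)$ on that event, and the three claims follow. ■

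## Appendix III: The Mean Ritz Value

Put $x_0=E\theta_k$. By Lemma 1, $x_0-\kappa\lambda_k\prec W$. We first count Ritz values on a coarse scale, then compare neighboring means, and finally combine the two.

*Lemma 4:* Let $z=x+i\eta$, with $|x-\kappa\lambda_k|\lesssim W^{1+\epsilon}$ and $\eta_2\le\eta\le W$. Then

$$E\sum_l\arg(z-\theta_l)=\operatorname{Im}\Phi(z)+o(1).$$

Moreover, $[x-\eta_1,x+\eta_1]$ contains $O_\prec(\eta_1)$ Ritz values.

*Proof:* We work in the larger region $\eta\gtrsim\eta_2$, $|x-\kappa\lambda_k|\lesssim\eta+W^{1+\epsilon}$, where $|z|\asymp\max(k,\eta)$. Define

$$\mathbf A=\boldsymbol\Lambda-z,\qquad\mathbf R=\mathbf P(\mathbf P^T\mathbf A\mathbf P)^{-1}\mathbf P^T,\qquad\mathbf T=\mathbf I-\mathbf R\mathbf A,$$

$$\chi=E\operatorname{tr}\mathbf R,\qquad\Delta=\operatorname{tr}\mathbf R-\chi,\qquad\omega=z-\frac{N-K}\chi,\qquad\mathbf D=(\boldsymbol\Lambda-\omega)^{-1}.$$

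Since $\operatorname{Im}\chi>0$, we have $\operatorname{Im}\omega>\eta$.

*Step 1: An identity.* Rotating $\mathbf P$ along an antisymmetric matrix $\boldsymbol\Omega$ changes $\mathbf R$ at the rate $\mathbf T\boldsymbol\Omega\mathbf R-\mathbf R\boldsymbol\Omega\mathbf T^T$. This rate has mean zero. Take its $(n,s)$ entry for $\boldsymbol\Omega=\mathbf w_n\mathbf w_s^T-\mathbf w_s\mathbf w_n^T$, and sum over $s$. Since $\mathbf T\mathbf R=\mathbf 0$ and $\operatorname{tr}\mathbf T=N-K$,

$$E\big[T_{nn}\operatorname{tr}\mathbf R-(N-K)R_{nn}+(\mathbf R\mathbf T)_{nn}\big]=0.$$

Equivalently, for every deterministic diagonal $\mathbf B$,

$$E\operatorname{tr}\mathbf{BR}-\operatorname{tr}\mathbf{BD}=\chi^{-1}E\big[\Delta\operatorname{tr}\mathbf{BDT}+\operatorname{tr}\mathbf{BDRT}\big].\tag{10}$$

*Step 2: A first bound.* Put $\tau=|z|/\eta$, $\nu=\sum_l\theta_l/|\theta_l-z|$, and $\psi=(W/\eta)^{1/\alpha}$. We state the bounds of this step for $\eta\ge W$. For smaller $\eta$, they hold with $O_*$ in place of $\prec$.

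By (8) and $\theta_l\le\lambda_l$, we have $\nu\prec k\min\{1,(k/\eta)^{1/\alpha}\}$, and hence $\tau\nu/N\prec\psi$. Also $z\chi=-K+O(E\nu)$. It follows that

$$|\chi|\asymp N/|z|,\qquad\omega-z/\kappa\prec\eta\psi,\qquad\omega'\prec1,\qquad\|\mathbf{AD}\|\lesssim\tau,$$

where the bound on $\omega'$ is Cauchy's estimate.

Write $\mathbf T=\mathbf I-\boldsymbol\Pi-\mathbf U$, where

$$\mathbf U=\sum_l\frac{\mathbf u_l\mathbf r_l^T}{\theta_l-z},\qquad\mathbf r_l=(\boldsymbol\Lambda-\theta_l)\mathbf u_l.$$

Lemma 1(b) and $\theta_l/|\theta_l-z|\le\tau$ show that $\|\mathbf U\|_F^2\lesssim\tau\nu$, and that $\mathbf{RT}=-\mathbf{RU}$ has nuclear norm $O(\nu/\eta)$. The derivative of $\operatorname{tr}\mathbf{BR}$ along $\boldsymbol\Omega$ is $2\operatorname{tr}\boldsymbol\Omega\mathbf{RBT}$. Thus (5) gives

$$\Delta\prec\sqrt\psi/\eta,\qquad\operatorname{tr}\mathbf{BR}-E\operatorname{tr}\mathbf{BR}\prec\|\mathbf B\|/\eta.$$

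Since $E\Delta=0$, the two terms on the right of (10) are, respectively,

$$O_\prec\Big(\frac{\|\mathbf B\|\sqrt\psi}{\eta}\cdot\frac{\tau^2}N\Big)\qquad\text{and}\qquad O_\prec\Big(\frac{\|\mathbf B\|\psi}\eta\Big).\tag{11}$$

Here $\tau^2/N\lesssim1/W$. In particular, $e(z)=\chi+G(\omega)$ satisfies $e(z)\prec\sqrt\psi/\eta$.

*Step 3: An improvement for $\eta\le W^{1+\epsilon}$.* Here $\omega=\lambda_k+O_*(W)$. Lemma 2 gives $\operatorname{tr}\mathbf D^p=O(N/k^p)$ for $p=2,3$, so $\operatorname{tr}\mathbf D^2$ and $\operatorname{tr}\mathbf{AD}^3$ are $O(1/W)$. By (11), the left side of (10) is $O_*(\|\mathbf B\|/W)$. Cauchy's estimate, with $\mathbf B$ held fixed, gives

$$E\operatorname{tr}\mathbf{BR}^2=\omega'\operatorname{tr}\mathbf{BD}^2+O_*(\|\mathbf B\|/W^2).$$

Using these two estimates with $\mathbf B=\mathbf D$ and $\mathbf B=\mathbf{AD}$, respectively,

$$E\operatorname{tr}\mathbf{DRT}=E\operatorname{tr}\mathbf{DR}-E\operatorname{tr}\mathbf{ADR}^2=O_*(k/W^3).$$

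Now $|\chi|\asymp k/W$. Equation (10) with $\mathbf B=\mathbf I$, together with the first bound in (11), yields $e(z)=O_*(W^{-2})$. Hence $Z(\omega)-z=O_*(1/W)$, that is,

$$\omega=Z^{-1}(z)+O_*(1/W).\tag{12}$$

*Step 4: Integration.* The function

$$\sum_n\log(\omega-\lambda_n)-(N-K)\log(\omega-z)-E\sum_l\log(z-\theta_l)$$

has derivative $\omega'e(z)$, and its imaginary part vanishes as $\eta\to\infty$. Integrating vertically bounds that imaginary part by $O_*(1/W)+O_\prec(W^{-\epsilon/(2\alpha)})=o(1)$. Lemma 2, (12), and the vanishing of $\partial_\omega\Psi$ at $Z^{-1}(z)$ give the first claim.

At $\eta=\eta_1$, (12) gives $\operatorname{Im}\omega\prec W$. Therefore $\operatorname{Im}\chi=-\operatorname{Im}G_+(\omega)+o(1)\prec1$. Since $\Delta=O_*(1/W)$, we obtain $\operatorname{Im}\operatorname{tr}\mathbf R\prec1$. The interval in the second claim contains at most $2\eta_1\operatorname{Im}\operatorname{tr}\mathbf R$ Ritz values. ■

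*Lemma 5:* For $|j|\le\eta_1$,

$$E\theta_{k+j}=x_0-\kappa j+O(\rho),\qquad\theta_{k+j}-E\theta_{k+j}\prec W^{1/3}.$$

*Proof:* Let $|l-k|\le2\eta_1$ and $1\le j\le2\eta_1$. Let $\theta'_l$ be the $l$th Ritz value of $\operatorname{diag}(\lambda_1,\dots,\lambda_{N-j})$ in a uniformly random subspace of dimension $K-j$. We compare both $\theta_{l+j}$ and $\theta_l$ with $\theta'_l$.

*Removing leading coordinates.* Consider $\lambda_n(t)\propto(n-t)^{-\alpha}$, $0\le t<1$, and an index $s\asymp k$. For almost every $t$, first-order perturbation gives

$$\frac d{dt}\log\frac{\theta_s(t)}{\lambda_s(t)}=\alpha\sum_ny_s(n)^2\Big(\frac1{n-t}-\frac1{s-t}\Big).$$

Since $\alpha\ge1$, the bracket has modulus at most $|\lambda_n(t)/\lambda_s(t)-1|/(s-t)$. By Lemma 1(a), the derivative is $\prec1/N$.

As $t\uparrow1$, the first eigenvalue tends to infinity and the others shift by one index. Then $\theta_s(t)$ tends to the $(s-1)$th Ritz value in $\mathcal P\cap\mathbf w_1^\perp$, which is uniformly distributed in $\mathbf w_1^\perp$. Repeating this $j$ times gives $E\theta_{l+j}/\lambda_{l+j}-E\theta'_l/\lambda_l\prec j/N$. Hence

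$$E\theta_{l+j}=E\theta_l'-\kappa j+O_\prec(W^{-\epsilon}).\tag{13}$$

*Removing trailing coordinates.* Realize $\theta'_l$ in $\mathcal P'=\mathcal P\cap\operatorname{span}\{\mathbf w_1,\dots,\mathbf w_{N-j}\}$. Write $\boldsymbol\Pi=\boldsymbol\Pi'+\mathbf X\mathbf X^T$, where $\mathbf X$ has $j$ orthonormal columns. Put

$$\mathbf H'=\boldsymbol\Lambda^{1/2}\boldsymbol\Pi'\boldsymbol\Lambda^{1/2},\qquad\boldsymbol\Gamma'=|\mathbf H'-\theta_l'|+\rho,\qquad\mathbf B=\boldsymbol\Gamma'^{-1/2}\boldsymbol\Lambda^{1/2}.$$

Since $\mathbf H-\mathbf H'$ has rank $O(\eta_1)$, the counting bounds in (8) and Lemma 4 also hold for $\mathbf H'$. Together with Lemma 1(b) for $\mathcal P'$, they give

$$\|\mathbf B\|^2\lesssim k/\rho,\qquad\|\mathbf B\|_F^2\lesssim\operatorname{tr}\big[\boldsymbol\Gamma'^{-1}(\mathbf H'+\lambda_N)\big]\prec k\eta_1/\rho.$$

Indeed, eigenvalues within $ck$ of $\theta'_l$ contribute a harmonic sum over intervals, and the rest contribute $O(k)$.

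Split $\mathbf X=\mathbf X_1+\mathbf X_2$, where $\mathbf X_2$ comprises the last $j$ rows. Those coordinates lie in the kernel of $\mathbf H'$, so $\|\mathbf B\mathbf X_2\|^2\lesssim\lambda_N/k=o(1)$. Given $\mathcal P'$, the law of $\mathbf X_1\mathbf X_1^T$ is invariant under rotations of the $(N-K)$-dimensional complement of $\mathcal P'$ in $\mathbb R^{N-j}$. Concentration on a net of the unit sphere of $\mathbb R^j$ therefore gives

$$\|\mathbf B\mathbf X_1\|^2\prec\frac{\|\mathbf B\|_F^2+j\|\mathbf B\|^2}{N}\prec\frac{\delta\eta_1}\rho\lesssim W^{-\epsilon/2}.$$

Thus $\mathbf H'\preceq\mathbf H\preceq\mathbf H'+\boldsymbol\Gamma'/2$. The last matrix is an increasing function of $\mathbf H'$, so $0\le\theta_l-\theta_l'\le\rho/2$. With (13), this proves the first claim, in fact for $|j|\le2\eta_1$.

*Fluctuations.* Let $M=\lceil W^{1/3}\rceil$. The derivative of $\theta_l$ along $\boldsymbol\Omega$ is $2\mathbf r_l^T\boldsymbol\Omega\mathbf u_l$, and the $\mathbf u_l$ are orthonormal. An average of $M$ consecutive Ritz values near index $k$ therefore has gradient $O(k/\sqrt M)$ on the event (6). By (5), it fluctuates by $O_\prec(\sqrt{W/M})$. Each Ritz value lies between two such averages, whose means differ by $O(M)$ by the first claim. ■

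*Lemma 6:* The point $\omega_0=Z^{-1}(x_0)$ satisfies

$$\operatorname{Im}\omega_0=\beta\big(1+O_\prec(\delta)\big),\qquad\zeta(\operatorname{Re}\omega_0)=k+\frac{\gamma k^3}{K^2}+o(1).$$

*Proof:* Let $\Theta(t)=\pi^{-1}\sum_lc_l\arg(-t+il)$. By (9), $\Theta(t)+\Theta(-t)=1$, and $\Theta(t)=1_{t>0}+O(|t|^{-r})$ at infinity. Lemma 4 and a Taylor expansion of $\Phi$ give

$$E\sum_s\Theta\Big(\frac{\theta_s-x_0}{\eta_2}\Big)=\frac1\pi\operatorname{Im}\Phi(x_0)+o(1).$$

We evaluate the left side by Lemma 5. By the ordering of the Ritz values, terms with $s<k-\eta_1$ equal 1 and terms with $s>k+\eta_1$ equal 0, up to negligible errors. For $s=k+j$ with $|j|\le\eta_1$, expand $\Theta$ about $-\kappa j/\eta_2$. The linear terms have total expectation $O(\rho)$, and the remainders total $O_\prec(\eta_1W^{2/3}/\eta_2^2)=o(1)$. The symmetry of $\Theta$ now gives

$$\operatorname{Im}\Phi(x_0)=\pi(k-\tfrac12)+o(1).\tag{14}$$

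Write $\omega_0=a+ib$, and note that $\omega_0-\lambda_k\prec W$. The imaginary part of $G_+(\omega_0)=(N-K)/(\omega_0-x_0)$ reads

$$b\Big(\frac{N-K}{|\omega_0-x_0|^2}-\frac N{|\omega_0|^2}\Big)=\pi+O_\prec(\delta),$$

which proves the first claim.

Abbreviate $\Psi(\cdot,x_0)$ by $\Psi$. Since $\Psi'(\omega_0)=0$, expanding $\Psi(\omega_0)-ib\Psi'(\omega_0)$ about $a$ gives

$$\Phi(x_0)=\Psi(a)+\frac{b^2}2\Psi''(a)+\frac{ib^3}3\Psi'''(a)+O(Nb^4/k^4).$$

The remainder is $O(W^3/k^2)=o(1)$. On the real axis, $\operatorname{Im}\Psi=\pi(\zeta-\frac12)$. Thus (14) becomes

$$\zeta(a)=k-\frac{b^2}2\zeta''(a)-\frac{b^3}{3\pi}\operatorname{Re}\Psi'''(a)+o(1).$$

Up to factors $1+o(1)$,

$$\zeta''(a)=\frac{\alpha+1}k,\qquad\operatorname{Re}\Psi'''(a)=\frac{2N}{a^3}-\frac{2(N-K)}{(a-x_0)^3}=-\frac{2K(2-\kappa)}{(1-\kappa)^2\lambda_k^3}.$$

Substitution yields

$$\zeta(a)-k=\pi^2(1-\kappa)\Big[\frac{2(2-\kappa)}{3\alpha^3}-\frac{(1-\kappa)(\alpha+1)}{2\alpha^4}\Big]\frac{k^3}{K^2}+o(1).$$

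The coefficient of $k^3/K^2$ equals $\gamma$. ■

## Appendix IV: Proof of Theorem 2

### A. Exact Identities

Realize $\mathcal P$ as the range of an $N\times K$ standard Gaussian matrix with rows $\mathbf g_n^T$. For $x$ outside the spectrum, put $a_n=\lambda_n-x$. Let $F$ be the indicator that $\mathbf Y=\sum_na_n\mathbf g_n\mathbf g_n^T$ has at least $k$ positive eigenvalues. By Sylvester's law of inertia, $F=1_{\theta_k>x}$.

Write $\partial_n=\partial/\partial\lambda_n$ and $q_n=\partial_nEF$. Since $\partial_n\theta_k=u_k(n)^2$, the function $q_n(x)$ is the density of the measure $E[u_k(n)^2;\,\theta_k\in dx]$. For an index set $S$, let $q[S]$ denote the divided difference of the values $q_s$ at the nodes $\lambda_s$, $s\in S$.

Put $\mathbf M_n=\mathbf g_n\mathbf g_n^T-\mathbf I$ and $X_n=\operatorname{tr}\mathbf M_n$. Changing $a_n$ is equivalent to changing the variance of $\mathbf g_n$. Differentiating the Gaussian density therefore gives

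$$2a_nq_n=E[FX_n],\qquad(2a_n\partial_n)^2EF=E\big[F(X_n^2-2X_n-2K)\big].\tag{15}$$

*Lemma 7:* For any distinct $\lambda_n$ and $S=\{s_1<\dots<s_r\}$, $r\ge2$,

$$E\big[F\operatorname{tr}(\mathbf M_{s_1}\cdots\mathbf M_{s_r})\big]=2q[S]\prod_{s\in S}a_s.\tag{16}$$

Moreover,

$$\sum_{|S|=r}q[S]^2\prod_{s\in S}a_s^2\le(K+1)^r,\tag{17}$$

and, for every $n$,

$$(K+1)q_n+\sum_{s\ne n}a_s\,q[n,s]+2a_n\partial_nq_n=0.\tag{18}$$

*Proof:* We prove (16) for every bounded function $F$ of $\mathbf Y$. By (15), both sides are expectations of $F$ times a polynomial. By Fourier uniqueness, it suffices to take $F=\exp(i\operatorname{tr}\boldsymbol\Xi\mathbf Y)$ with $\boldsymbol\Xi$ symmetric. Put $\mathbf B(a)=2i\boldsymbol\Xi(\mathbf I-2ia\boldsymbol\Xi)^{-1}$. Gaussian integration shows that the left side of (16) is $EF\cdot\operatorname{tr}\prod_{s\in S}a_s\mathbf B(a_s)$, and that $2q_n=EF\cdot\operatorname{tr}\mathbf B(a_n)$. The divided difference of $\mathbf B$ at the nodes $a_s$ is $\prod_s\mathbf B(a_s)$, which proves (16).

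The traces in (16) are orthogonal for distinct $S$, because the $\mathbf M_n$ are independent and centered. The matrix $E(\mathbf M_n\otimes\mathbf M_n)$ has one eigenvalue $K+1$, and all its other eigenvalues are $\pm1$. Each trace thus has second moment at most $(K+1)^r+K^2$. Bessel's inequality gives (17).

For (18), write the Gaussian matrix as $\mathbf P\mathbf V^{1/2}$, where the Wishart matrix $\mathbf V$ is independent of $\mathbf P$. Since $E\mathbf V=N\mathbf I$ and $E\mathbf V^2=N(N+K+1)\mathbf I$, the variable

$$Y_n=\sum_s\langle\mathbf g_n,\mathbf g_s\rangle^2-(N+K+1)\|\mathbf g_n\|^2-\sum_sX_s$$

has conditional mean zero given $\mathbf P$. Direct expansion gives

$$\sum_{s\ne n}\operatorname{tr}\mathbf M_n\mathbf M_s=Y_n-(X_n^2-2X_n-2K)-(K-1)X_n.$$

Multiply by the indicator $F$, which depends only on $\mathbf P$, and take expectations. Equations (15) and (16) turn the result into (18). ■

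### B. Smoothness of the Profile

From now on, $x_0$ is held fixed when the spectrum is varied. For $p=0,1,2$, define

$$\mu^p_n=E\big[(\theta_k-x_0)^pu_k(n)^2;\ |\theta_k-x_0|\le\sigma\big]=\int_{x_0-\sigma}^{x_0+\sigma}(x-x_0)^pq_n\,dx.$$

A bump moves $\theta_k$ by $O(1)$. By Lemma 5, the truncation therefore has negligible effect for all bumped spectra. In particular, $\mu^0_n-m_n$ is negligible for the original spectrum.

We repeatedly use two facts about a polynomial of bounded degree on an interval. Its supremum is controlled by its mean absolute value at many nearly equispaced nodes. Its derivative is controlled by its supremum divided by the length of the interval (Markov's inequality).

*Lemma 8:* For every bumped spectrum, the following hold at indices $|n-k|\le2L$.

(a) On each interval of $\asymp\eta_1$ indices, $\mu^p_n$ differs negligibly from a polynomial in $\lambda_n$ of bounded degree. Also,

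$$\mu^p_{k+j}=O_*\Big(\frac{\sigma^p}{W+|j|}\Big).\tag{19}$$

(b) Perturb the spectrum further by $t\mathbf b$, where $\mathbf b$ is supported in $|s-k|\le3L$ and $\|\mathbf b\|\lesssim\sqrt{\eta_1}$. On $|t|\le1$, $\mu^p_n$ differs negligibly from a polynomial in $t$ of bounded degree, and the same holds for their derivatives.

(c) $\partial_n\mu^p_n=O_*(\sigma^pW^{-1/2})$.

*Proof:* (a) For $|s-k|\le3L$ and $|x-x_0|\le\sigma$, we have $a_s\asymp k$. By (17) and Minkowski's inequality, on an interval $I$ of such indices,

$$\sum_{S\subset I,\,|S|=r}\mu^p[S]^2\lesssim\sigma^{2p+2}W^{-r}.$$

If $|I|\asymp\eta_1$, averaging produces an $(r-1)$-set $S'\subset I$ with

$$\sum_{n\in I\setminus S'}\mu^p[S'\cup\{n\}]^2\lesssim\sigma^{2p+2}W^{-r}\eta_1^{-(r-1)}.$$

Interpolate $\mu^p$ at $S'$. By Newton's formula, the error at $n$ is $\mu^p[S'\cup\{n\}]\prod_{s\in S'}(\lambda_n-\lambda_s)$. Its square is $O\big(\sigma^{2p+2}(\eta_1/W)^{r-1}\big)$, which is negligible.

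Since $\sum_n|\mu_n^p|\le\sigma^p$, it follows that $\mu^p_n=O(\sigma^p/\eta_1)$. This argument is unaffected if one eigenvalue is moved by $O(\sqrt W)$, with coincident nodes handled by continuity. Lemma 1(a) gives $\sum_{|j|\le3L}|j|\mu^0_{k+j}\prec W$, which similarly yields the decay in (19).

(b) Replacing $a_s$ by $a_s(1+\tau_s)$ multiplies the Gaussian density by a likelihood ratio that is holomorphic in the $\tau_s$. For complex $\tau_s$, its mean squared modulus is $\prod_s(1-|\tau_s|^2)^{-K/2}$. This is bounded for perturbations of norm $O(\sqrt W)$ on the given indices, because $KW/k^2\le1$. Hence $\mu^p_n$ is holomorphic, and bounded by a power of $N$, on $|t|\le cW^{\epsilon/2}$. Truncate its Taylor series.

(c) Apply (b) with $\mathbf b=\sqrt{\eta_1}\,\mathbf w_n$, the bound $\mu^p_n=O(\sigma^p/\eta_1)$, and Markov's inequality. ■

By Taylor expansion of $\lambda_n$, the polynomials in (a) can be taken to be polynomials in $n$. This holds on intervals of length $O(\eta_2)$ for bumped spectra, and of length $O(\eta_1)$ for the original spectrum. Thus Lemma 3 applies to $\mu^p$.

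### C. Solving the Differential Equation

Define

$$(\mathcal Lf)_n=\frac{\lambda_k}K\Big[(K+1)f_n+\sum_{s\ne n}(\lambda_s-x_0)f[n,s]\Big].$$

Multiply (18) by $(x-x_0)^p$ and integrate to obtain

$$(\mathcal L\mu^p)_n=\frac{\lambda_k}K\Big[\sum_{s\ne n}\mu^{p+1}[n,s]-2(\lambda_n-x_0)\partial_n\mu^p_n+2\partial_n\mu_n^{p+1}\Big].$$

For $p=0,1$ and $|n-k|\le L$, Lemmas 2 and 8 reduce this to

$$(\mathcal L\mu^p)_n=\frac{\lambda_k}{\kappa\lambda_n}\mu_n^{p+1}-\frac{2\lambda_k(\lambda_n-x_0)}K\partial_n\mu_n^p+O_*(\sigma^{p+1}W^{-2}).\tag{20}$$

*Lemma 9:* Let $z=t+i\eta$, with $|t|\le W^{5/4}$ and $\eta\asymp\eta_3$. For every bumped spectrum, there are numbers $e_n$ such that, for all real $f$,

$$Q_{\mathcal Lf}(z)=-\sum_{|j|\le L}f_{k+j}-(z+i\beta)Q_f(z)+\sum_ne_nf_n,\tag{21}$$

where $e_{k+j}=O_*\big(W^{-1/2}+1_{|j|\le L}|j|/k\big)$. If $t=0$, then, for some $e_\infty$ independent of $n$,

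$$\operatorname{Im}e_n=e_\infty+O_*\big(W^{-1}\min\{1,\lambda_n/\lambda_k\}\big).\tag{22}$$

*Proof:* Let $n=k+j$ with $|j|\le L$, and first take the original spectrum. By Lemma 2, the diagonal entry of $\mathcal L$ is

$$\mathcal L_{nn}=\frac{\lambda_k}K\operatorname{Re}\big[G_+(\lambda_n)\big(Z(\lambda_n)-Z(\omega_0)\big)\big]+O(\delta).$$

We have $Z'=\kappa+O_\prec(\delta)$, and Lemma 6 gives $\operatorname{Re}\omega_0=\lambda_k+O(1)$. Therefore

$$\mathcal L_{nn}=-j+O_*(1+j^2/k).\tag{23}$$

For $s=k+j'\ne n$ with $|j'|\le2L$, Taylor expansion gives

$$\mathcal L_{ns}=-\frac{\lambda_k}{K}\,\frac{\lambda_s-x_0}{\lambda_n-\lambda_s}=\frac\beta{\pi(j-j')}+O_*\Big(\delta+\frac{1+\delta|j|}{|j-j'|}\Big).\tag{24}$$

A bump changes each eigenvalue by $O(1)$ and each difference by $O(\min\{1,|n-s|/\eta_1\})$. It thus changes $\mathcal L_{nn}$ by $O_*(1+|j|/k)$ and $\mathcal L_{ns}$ by $O_*(1/|j-j'|)$, so (23) and (24) persist.

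The coefficient of $f_s$ in $Q_{\mathcal Lf}(z)$ is $\sum_{|j|\le L}\mathcal L_{k+j,s}/(j-z)$. We use

$$\sum_{j\in\mathbb Z\setminus\{j'\}}\frac1{(j-z)(j-j')}=\frac{\pi\cot\pi z}{j'-z}+\frac1{(j'-z)^2},$$

in which $\cot\pi z$ differs negligibly from $-i$. For $|j'|\le L$, the main terms of (23) and (24) therefore contribute

$$-1-\frac{z+i\beta}{j'-z}+O_*(1/W).$$

Here restricting the sum to $|j|\le L$ costs only $O_\prec(\beta/k)$. The error in (24) contributes $O_*\big((1+\delta|t|)/W\big)$. The error in (23) is real and is multiplied by $1/(j'-z)$. This product is $O_*(W^{-1/2}+|j'|/k)$. When $t=0$, its imaginary part is $O_*(1/W)$, because $\operatorname{Im}(j'-z)^{-1}=\eta/(j'^2+\eta^2)$.

For $L<|j'|\le2L$, (24) shows that the whole coefficient is $O_*\big((1+\delta|t|)/W\big)$. For $|j'|>2L$, use

$$\frac{\lambda_s-x_0}{\lambda_n-\lambda_s}=-\frac{x_0}{\lambda_n}+O\big(\min\{1,\lambda_s/\lambda_k\}\big).$$

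The coefficient is then a constant of size $O_\prec(\delta)$ plus $O_\prec(\delta\min\{1,\lambda_s/\lambda_k\})$. These estimates prove both claims. ■

We can now prove the theorem. By (20) and Lemma 8, $(\mathcal L\mu^p)_n=O_*(\sigma^pW^{-1/2})$. Lemma 1(a) gives

$$\sum_{|j|\le L}u_k(k+j)^2=\kappa+O_\prec(\delta),\qquad\sum_{|j|\le L}\frac{|j|}ku_k(k+j)^2\prec\delta.$$

Applying (21) to $\mu^0$ therefore yields, for every bumped spectrum,

$$Q_{\mu^0}(z)=-\frac\kappa{z+i\beta}+O_*(W^{-3/2}).$$

For the original spectrum, $E(\theta_k-x_0)=0$, and the same argument gives

$$Q_{\mu^1}(z)=O_*(\sigma W^{-3/2})=O_*(W^{-7/6}).\tag{25}$$

By Lemma 3 and (9),

$$\mu^0_{k+j}=\frac{\kappa\beta}{\pi(j^2+\beta^2)}+\begin{cases}O_*(W^{-3/2}),&|j|\le W^{5/4},\\O_*(W^{-5/4}),&W^{5/4}<|j|\le2L,\end{cases}\tag{26}$$

where the second line follows from (19). Lemma 1(c) covers the remaining indices. This proves the formula for $m_n$ when $\epsilon$ is small. The last claim of the theorem follows from $\langle\mathbf u_k,\mathbf v_n\rangle^2=u_k(n)^2/\Pi_{nn}$ and (6). ■

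## Appendix V: Proof of Theorem 3

*Step 1: A comparison profile.* Let $\ell(\lambda)=c_*/|\lambda-\omega_0|^2$, with $c_*$ chosen so that the numbers $\ell_n=\ell(\lambda_n)$ sum to 1. Up to a negligible error, $G(\omega_0)=(N-K)/(\omega_0-x_0)$. Taking imaginary parts gives

$$c_*=\frac{\kappa\beta}\pi\big(1+O_\prec(\delta)\big).$$

The same relation gives $\sum_s(\lambda_s-x_0)/(\omega_0-\lambda_s)=-K$. Since $\ell$ is a multiple of $\operatorname{Im}(\omega_0-\lambda)^{-1}$, direct substitution shows that, up to a negligible error,

$$(\mathcal L\ell)_n=\frac{\lambda_k}K\big[\ell_n-(\lambda_n-x_0)\ell'(\lambda_n)\big].\tag{27}$$

By Lemma 6, for $|j|\le2L$,

$$\ell_{k+j}=\frac{\kappa\beta}{\pi(j^2+\beta^2)}+O_*(W^{-2}),\qquad\ell'(\lambda_{k+j})=\frac{2\kappa\beta j}{\pi(j^2+\beta^2)^2}+O_*(W^{-3}).\tag{28}$$

Put $d_n=\mu_n^0-\ell_n$. Then $\sum_nd_n$ is negligible, and

$$\max_{|j|\le2L}|d_{k+j}|=O_*(W^{-5/4}),\qquad\sum_n|d_n|\min\{1,\lambda_n/\lambda_k\}=O_*(W^{-1/4}).\tag{29}$$

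The first bound follows from (26) and (28), as does the part of the sum with $|n-k|\le W^{5/4}$. In the rest of the sum, bound $\mu^0$ by Lemma 1(a) and $\ell$ by direct summation.

*Step 2: The diagonal derivative.* We claim that, for $|n-k|\le L$,

$$\partial_n\mu_n^0=\ell'(\lambda_n)+O_*(W^{-9/4}).\tag{30}$$

Let $\varphi_s=\varphi((s-n)/\eta_1)$. By the moment conditions on $\varphi$, the weights $\varphi_s/\eta_1$ reproduce the value at $\lambda_n$ of any of our local polynomials from its values at the $\lambda_s$, with negligible error. Move $\lambda_n$ alone by $t$, and let $F_t$ be the polynomial from the proof of Lemma 8(a) on $|s-n|\le2\eta_1$. Since $\varphi_n=0$, we have, up to a negligible error,

$$\mu_n^0(t)-\eta_1^{-1}\sum_s\varphi_s\mu_s^0(t)=F_t(\lambda_n+t)-F_t(\lambda_n).$$

Subtract the case $t=0$ and divide by $t=N^{-D}$, with $D$ large and the negligible error smaller than $N^{-2D}$. The second derivatives involved, and $(F_t'-F_0')/t$, are bounded by a fixed power of $N$ by Lemma 8(b). Equality of mixed partials of $EF$ gives $\partial_n\mu_s^0=\partial_s\mu_n^0$. Hence, up to a negligible error,

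$$\partial_n\mu_n^0=F_0'(\lambda_n)+\eta_1^{-1}\sum_s\varphi_s\partial_s\mu_n^0.$$

The poles of $\ell$ are at distance $\asymp W$ from the real axis, so $\ell$ also differs negligibly from a polynomial on this interval. By (29) and Markov's inequality, $F_0'(\lambda_n)=\ell'(\lambda_n)+O_*(W^{-9/4})$.

The last sum is the derivative of $\mu_n^0$ along the family (7). By (26), $\mu_n^0$ is constant along that family up to $O_*(W^{-5/4})$. Lemma 8(b) and Markov's inequality give the same bound for its derivative. This proves (30).

*Step 3: Cancellation by parity.* Subtract (27) from (20) with $p=0$, and insert (19), (28), and (30). For $|j|\le L$, this gives

$$(\mathcal Ld)_{k+j}=\frac{\mu^1_{k+j}}\kappa-\frac{2\kappa\beta^2j}{\pi^2(j^2+\beta^2)^2}+O_*(W^{-5/4}).$$

Take $z=i\eta$ with $\eta\asymp\eta_3$. The middle term is odd in $j$, whereas $\operatorname{Im}(j-z)^{-1}$ is even. That term therefore does not contribute to $\operatorname{Im}Q_{\mathcal Ld}(z)$, and (25) yields

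$$\operatorname{Im}Q_{\mathcal Ld}(i\eta)=O_*(W^{-7/6}).$$

Now take imaginary parts in (21) with $f=d$. The constant $e_\infty$ contributes negligibly, since $\sum_nd_n$ is negligible. By (22) and (29), the remaining error is $O_*(W^{-5/4})$. Hence

$$\operatorname{Re}Q_d(i\eta)=O_*(W^{-13/6}).\tag{31}$$

*Step 4: The maximizer.* Let $F(j)$ be a polynomial of bounded degree that differs negligibly from $d_{k+j}$ on $|j|\le2\eta_1$. Lemma 3 and (31) give $F'(0)=O_*(W^{-19/6})$. Markov's inequality and (29) give $F''=O_*(W^{-13/4})$ on the same interval. For small $\epsilon$, it follows that

$$F'(j)=o\big(W^{-3}(1+|j|)\big).$$

Regard $\ell(\lambda_{k+j})$ as a function of real $j$. Its second derivative is $-(2\kappa/\pi\beta^3)(1+o(1))$ on this interval. By Lemma 6, its maximum lies at $\zeta(\operatorname{Re}\omega_0)-k=\gamma k^3/K^2+o(1)$. Adding $F$ and integrating from $j$ to $j+1$, we obtain, uniformly for $|j|\le\eta_1$,

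$$m_{k+j+1}-m_{k+j}=-\frac{2\kappa}{\pi\beta^3}\Big[j+\frac12-\frac{\gamma k^3}{K^2}+o(1+|j|)\Big].\tag{32}$$

For $|j|>\eta_1$, Theorem 2 gives $m_k-m_{k+j}\gtrsim W^{-1-2\epsilon}$, so no maximizer lies there. The signs in (32) now give the first assertion of the theorem.

If $\gamma k^3/K^2$ stays away from $\mathbb Z+\frac12$, the bracket in (32) changes sign exactly once and is bounded away from zero. The maximizer is then unique, with a margin of at least $c\beta^{-3}$. Since $\beta^3\lesssim N$ under (3), the second assertion follows. ■

## References

[1] J. E. Fowler, "Compressive-projection principal component analysis," *IEEE Trans. Image Process.*, vol. 18, no. 10, 2009.

[2] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, vol. 12, 2012.

[3] C. Davis and W. M. Kahan, "The rotation of eigenvectors by a perturbation. III," *SIAM J. Numer. Anal.*, vol. 7, 1970.

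[4] J. Fan, D. Wang, K. Wang, and Z. Zhu, "Distributed estimation of principal eigenspaces," *Ann. Statist.*, vol. 47, 2019.

[5] H. Qi and S. M. Hughes, "Invariance of principal components under low-dimensional random projection of the data," in *Proc. IEEE Int. Conf. Image Processing*, 2012.

[6] M. Azizyan, A. Krishnamurthy, and A. Singh, "Extreme compressive sampling for covariance estimation," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] M. Jirak and M. Wahl, "Relative perturbation bounds with applications to empirical covariance operators," arXiv:1802.02869.

[8] O. Ledoit and S. Péché, "Eigenvectors of some large sample covariance matrix ensembles," *Probab. Theory Related Fields*, vol. 151, 2011.

[9] R. Allez, J. Bun, and J.-P. Bouchaud, "The eigenvectors of Gaussian matrices with an external source," arXiv:1412.7108.

[10] L. Benigni, "Eigenvectors distribution and quantum unique ergodicity for deformed Wigner matrices," arXiv:1711.07103.

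[11] E. Attal and R. Allez, "Interlacing eigenvectors of large Gaussian matrices," arXiv:2409.17086.

[12] R. J. Muirhead, "Systems of partial differential equations for hypergeometric functions of matrix argument," *Ann. Math. Statist.*, vol. 41, 1970.

[13] J. Kaneko, "Selberg integrals and hypergeometric functions associated with Jack polynomials," *SIAM J. Math. Anal.*, vol. 24, 1993.

[14] L. Pastur and V. Vasilchuk, "On the law of addition of random matrices," *Commun. Math. Phys.*, vol. 214, 2000.

[15] B. Landon and P. Sosoe, "Applications of mesoscopic CLTs in random matrix theory," *Ann. Appl. Probab.*, vol. 30, 2020.

[16] E. S. Meckes, *The Random Matrix Theory of the Classical Compact Groups*. Cambridge, U.K.: Cambridge Univ. Press, 2019.

[17] S. Aida and D. Stroock, "Moment estimates derived from Poincaré and logarithmic Sobolev inequalities," *Math. Res. Lett.*, vol. 1, 1994.
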